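\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\tip}{\mathbf{T}}
\newcommand{\shiq}{\mathcal{SHIQ}}
\newcommand{\ent}{\mathrel{|\!\!\sim}}
\newcommand{\rf}{\mathit{rank}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fill}{\mathit{Fill}}
\newcommand{\Cell}{\mathit{Cell}}
\newcommand{\Ok}{\mathit{Ok}}

\begin{document}

\title{Rational reasoning about implicit individuals in $\shiq$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Rational closure applies defaults to the individual one is asking about, but not to the individuals introduced by its roles. Typicality models repair this \emph{quantification neglect} in the Horn logics $\mathcal{EL}_\bot$ and $\mathcal{ELI}_\bot$. We define a minimal model semantics that repairs it in $\shiq$. It covers all individuals reached through simple roles and, for non-simple roles, a witness for each existential restriction occurring in the knowledge base. We show that minimal models exist even when infinitely many exceptions are unavoidable, and that each covered implicit individual is as typical as its connection with its predecessor permits. The resulting consequence relation is rational and contains the rational and the lexicographic closure. Entailment is \textsc{ExpTime}-complete, with numbers in binary, both for inclusions and for instance queries over typicality-free ABoxes. With one nominal and one default, the same semantics is undecidable.
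\end{abstract}

\section{Introduction}

Nonmonotonic Description Logics (DLs) are meant to ascribe typical properties to individuals unless there is evidence to the contrary. Giordano, Gliozzi, Olivetti and Pozzato \cite{GGOP} motivate their rational closure for $\shiq$ with the default that people have a hematocrit level below 50\%. They ask that it apply to named individuals, and also to \emph{implicit} ones, such as the son of Fernando, whose existence follows from a role restriction.

Rational closure \cite{LM,CS10,GGOP} meets only the first request. It makes Fernando as typical as possible, but Fernando violates no default by having an atypical son, so nothing follows about the son. Pensel and Turhan \cite{PT} identified this problem, now known as quantification neglect, and Britz et al.\ \cite{Britz} list it among the limitations of rational closure. The other well-known limitation is inheritance blocking: a class that is exceptional in one respect loses its unrelated typical properties. The lexicographic closure \cite{Lehmann,CS12,CHM} addresses inheritance blocking only. Typicality models address both problems, but have been developed for the Horn logics $\mathcal{EL}_\bot$ \cite{PT} and $\mathcal{ELI}_\bot$ \cite{CT,Camara}. Circumscription reaches implicit individuals in expressive DLs, but is $\textsc{NExp}^{\mathrm{NP}}$-hard already for $\mathcal{ALC}$ \cite{BLW}.

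In this work we show that both limitations can be addressed in $\shiq$ while keeping all the postulates of rational consequence and the complexity of classical reasoning. To our knowledge, no such result was available even for $\mathcal{ALC}$. We record the exceptions found at each distance from an individual as the coefficients of a power series, and we minimize this series lexicographically. We call the resulting entailment the \emph{deep closure}, and we prove the following, for ABoxes without typicality assertions.
\begin{itemize}
\item Every consistent set of assertions has a minimal model (Theorem~\ref{thm:exist}). Entailment is \textsc{ExpTime}-complete, with numbers in binary (Theorem~\ref{thm:exp}).
\item The deep closure is a rational consequence relation on all $\shiq$ concepts. It contains the rational and the lexicographic closure of the TBox and the rational closure of the ABox (Theorem~\ref{thm:rat}).
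\item Implicit individuals at every depth are as typical as their connection with their predecessor permits (Theorem~\ref{thm:exch}). If the connecting role occurs in no role inclusion, they have all the properties that the lexicographic closure ascribes to their description (Corollary~\ref{cor:typ}).
\item The semantics is undecidable for $\mathcal{ALCOIQ}$, and hence for $\mathcal{SHOIQ}$, with one nominal and one default (Theorem~\ref{thm:und}).
\end{itemize}
Without transitive roles, the third item concerns all unnamed individuals connected to the named ones. Along a non-simple role it is guaranteed only for a witness of each existential restriction that occurs in the knowledge base.

The main difficulty is that $\shiq$ lacks the finite model property. A knowledge base can force infinitely many exceptions, and inverse roles and number restrictions make individuals compete for typicality. The finite ranks of \cite{GGOP} do not help here: once conclusions propagate through roles, ranks cannot even be well-founded (Proposition~\ref{prop:limits}). We show instead that the least power series are quotients of polynomials of exponential degree, so that exponentially many coefficients decide every comparison between them.

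\section{Rational and lexicographic closure in $\shiq$}\label{sec:prel}

A role is a role name or its inverse, with $R^{--}=R$. We write $\sqsubseteq^*$ for the reflexive and transitive closure of the role inclusions and their inverses. A role is \emph{transitive} if it or its inverse is declared so, and $R$ is \emph{simple} if there is no transitive $U\sqsubseteq^*R$. Concepts are built from concept names and $\top$ by $\neg$, $\sqcap$ and \emph{restrictions} ${\geq}n\,R.E$. Here $n\geq1$ is written in binary, and $n=1$ unless $R$ is simple. We write $\exists R.E$ for ${\geq}1\,R.E$, and treat the other constructors as abbreviations.

We fix a knowledge base $K=(\mathit{TBox},\mathit{ABox})$. The TBox consists of strict axioms (concept inclusions, role inclusions and transitivity declarations) and of \emph{defaults} $\tip(C)\sqsubseteq D$. The ABox consists of assertions $C(a)$ and $R(a,b)$. The operator $\tip$ occurs nowhere else, and we make no unique name assumption. An element \emph{violates} $\tip(C)\sqsubseteq D$ if it is an instance of $C\sqcap\neg D$.

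We recall some notions from \cite{GGOP}. A ranked interpretation $\M$ assigns an ordinal $k_\M(x)$ to each element, and $k_\M(C)$ is the least rank of an instance of $C$, or $\infty$ if there is none. It satisfies $\tip(C)\sqsubseteq D$ if the instances of $C$ of least rank belong to $D$. A concept $C$ is \emph{exceptional} for a TBox if all ranked models of that TBox satisfy $\tip(\top)\sqsubseteq\neg C$. Let $\mathcal E_0=\mathit{TBox}$, and let $\mathcal E_{i+1}$ consist of the strict axioms and of the defaults in $\mathcal E_i$ whose antecedent is exceptional for $\mathcal E_i$. Then $\rf(C)$ is the least $i$ such that $C$ is not exceptional for $\mathcal E_i$, or $\infty$. The rank of a default is that of its antecedent. The \emph{rational closure of the TBox} contains $\tip(C)\sqsubseteq D$ iff $\rf(C)<\rf(C\sqcap\neg D)$ or $\rf(C)=\infty$.

A ranked model is \emph{minimal} if its ranks cannot be lowered pointwise. It is \emph{canonical} if it realizes every combination, consistent with $K$, of the concepts in $K$ and in the query and their negations. The \emph{rational closure of the ABox} consists of the assertions true in all those minimal canonical models whose vector of ranks of named individuals is componentwise minimal. We use the following results of \cite{GGOP}, numbered as in the arXiv version.
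\begin{description}
\item[(G1)] Ranks can be computed by polynomially many entailment tests in $\shiq$ (Proposition~5 and Theorem~2).
\item[(G2)] In every ranked model of the TBox, $\rf(C)\geq i$ implies $k_\M(C)\geq i$ (Proposition~12).
\item[(G3)] A ranked interpretation satisfying the strict axioms and the ABox is a minimal model iff each element has rank $0$ if it violates no default, and otherwise rank $1+\max k_\M(C)$, where $C$ ranges over the antecedents of the defaults it violates (Theorem~3).
\item[(G4)] A satisfiable knowledge base has minimal canonical models. In each of them, $k_\M(C)=\rf(C)$ for all concepts $C$ of the knowledge base and of the query (Propositions~10--13).
\end{description}

Let $\T$ consist of the strict axioms together with $C\sqsubseteq\bot$ for each default $\tip(C)\sqsubseteq D$ of infinite rank. Let the remaining defaults have ranks $0,\dots,m-1$.

\begin{definition}[Weight]\label{def:weight}
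Let $x$ be an element of a model of $\T$, and let $e_i(x)$ be the number of defaults of rank $i$ that $x$ violates. Put $k(x)=0$ if $x$ violates no default, and $k(x)=1+\max\{i\mid e_i(x)>0\}$ otherwise. The \emph{weight} of $x$ is
\[w(x)=(k(x),e_{m-1}(x),\dots,e_0(x))\in\mathbb N^{m+1}.\]
Weights are added componentwise and compared lexicographically.
\end{definition}

The \emph{lexicographic closure} contains $\tip(C)\sqsubseteq D$ iff every instance of $C$ of least weight, over all models of $\T$, belongs to $D$. This is Lehmann's ordering \cite{Lehmann}. The coordinate $k(x)$ is redundant when single elements are compared, but it will matter for sums.

\begin{proposition}\label{prop:rc}
(a) $\rf(C)$ is the least value of $k(x)$ for an instance $x$ of $C$ in a model of $\T$, or $\infty$ if there is no such instance.
(b) Let $I$ be a model of $\T\cup\mathit{ABox}$ whose vector $(k(a^I))_a$ is componentwise minimal among such models. Then $I$ satisfies the rational closure of the ABox.
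\end{proposition}
\begin{proof}
If the TBox has no ranked model, then all ranks are infinite and $\T$ has no model, so there is nothing to prove. Otherwise, let $\M$ be a minimal canonical model of the TBox, with respect to the concepts of $K$ and of the query. By (G3) and (G4), every minimal canonical model satisfies $\T$ and has rank function $k$.

Given a model $I$ of $\T$, rank the disjoint union of $I$ and $\M$ by $k$. An element violating $\tip(E)\sqsubseteq F$ has rank greater than $\rf(E)=k_\M(E)$. Hence the union is a ranked model of the TBox. By (G2), $k(x)\geq\rf(C)$ for all $x\in C^I$, and a finite $\rf(C)$ is attained in $\M$. This proves (a).

It also shows that the antecedents have the same ranks in the union as in $\M$. So the union is minimal by (G3), and it is canonical. Interpret the names as in $I$. We see that the minimal canonical models of $K$ have the same rank vectors as the models of $\T\cup\mathit{ABox}$. For $I$ as in (b), the union therefore satisfies the rational closure of the ABox, and so does $I$. \qed
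\end{proof}

\begin{example}\label{ex:fer}
Let the TBox contain $\mathit{Newborn}\sqsubseteq\mathit{Person}$ and
\[\tip(\mathit{Person})\sqsubseteq\mathit{Low},\qquad\tip(\mathit{Person})\sqsubseteq\mathit{Sighted},\qquad\tip(\mathit{Newborn})\sqsubseteq\neg\mathit{Low},\]
where $\mathit{Low}$ refers to the hematocrit level. The defaults have ranks $0,0,1$. Let the ABox say that Fernando belongs to $\exists\mathit{son}.\mathit{Person}\sqcap\exists\mathit{daughter}.\mathit{Newborn}$. There is a model in which Fernando violates no default, his only son is not $\mathit{Low}$ and his only daughter is not $\mathit{Sighted}$. By Proposition~\ref{prop:rc}(b), the rational closure places Fernando neither in $\exists\mathit{son}.\mathit{Low}$ nor in $\exists\mathit{daughter}.\mathit{Sighted}$.
\end{example}

\section{A minimal model semantics for implicit individuals}\label{sec:sem}

We want to add up the weights found at each distance from an individual. A transitive role may put infinitely many exceptions at distance one, so we measure distance in a locally finite part of the model.

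\begin{definition}[Skeleton]\label{def:skel}
A \emph{skeleton} $G$ of a model $I$ of $\T$ assigns to each role $R$ a relation $R^G\subseteq R^I$, respecting inverses and role inclusions, such that:
\begin{enumerate}
\item $R^G=R^I$ if $R$ is simple;
\item for each $x$ there are finitely many pairs $(R,y)$ with $(x,y)\in R^G$;
\item if $\exists R.E$ occurs in $K$ and $x\in(\exists R.E)^I$, then $(x,y)\in R^G$ for some $y\in E^I$.
\end{enumerate}
The pair $\M=(I,G)$ is an \emph{s-model}. It is an s-model of a set $\B$ of assertions if $I$ satisfies $\B$ and $(a^I,b^I)\in R^G$ for all $R(a,b)\in\B$.
\end{definition}

Without transitive roles, an s-model is just a locally finite model of $\T$. Any further restriction can be brought under condition~3 by mentioning it in a tautological axiom.

A \emph{label} is a nonempty set of roles that is upward closed under $\sqsubseteq^*$ and connected, two roles being adjacent if they are $\sqsubseteq^*$-comparable. For elements $x,y$, the set $\{R\mid(x,y)\in R^G\}$ splits in a unique way into disjoint labels, namely its connected components. For each such label $\rho$ we call $\ell=(x,\rho,y)$ a \emph{link} from $x$ to $y$. Its \emph{reverse} is the link $\ell^-=(y,\rho^-,x)$, where $\rho^-=\{R^-\mid R\in\rho\}$. Without role inclusions, links are single role edges, traversed in either direction.

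A \emph{walk} is a finite, possibly empty, sequence of consecutive links in which no link is immediately followed by its reverse. Its \emph{multiplicity} is the product of the sizes of its labels. This is the number of role paths that the walk spells.

\begin{definition}[Profile]\label{def:prof}
The \emph{profile} of an element $x$ of an s-model is the formal power series
\[p(x)=\sum_{\pi\text{ a walk from }x}\mathit{mult}(\pi)\;w(\mathit{end}(\pi))\;t^{\mathit{length}(\pi)},\]
with coefficients in $\mathbb N^{m+1}$. Two series are compared at the first coefficient where they differ. The profile of an s-model $\M$ of a finite nonempty set $\B$ of assertions is $p_\B(\M)=\sum_a p(a^I)$, where $a$ ranges over the names in $\B$.
\end{definition}

This order is total, and $0$ is its least element. Adding a series preserves strict inequalities, and so does multiplying by a nonzero series with coefficients in $\mathbb N$. Truncation modulo $t^d$ preserves weak inequalities, so it commutes with minima of finite sets.

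\begin{definition}[Deep closure]\label{def:deep}
An s-model of $\B$ is \emph{minimal} if no s-model of $\B$ has a smaller profile. For a name $a$ in $\B$, we write $\B\ent D(a)$ if $D(a)$ holds in all minimal s-models of $\B$. We write $C\ent D$ if $\{C(a)\}\ent D(a)$. The \emph{deep closure} of $K$ consists of the inclusions $\tip(C)\sqsubseteq D$ with $C\ent D$, and of the assertions $D(a)$ with $\mathit{ABox}\ent D(a)$.
\end{definition}

An element is \emph{covered} if it is the end of a walk from a named element, that is, if the skeleton connects it to one. Every covered element contributes to the profile.

\begin{example}
In Example~\ref{ex:fer} a newborn has weight at least $(1,0,1)$, and the least profile is $(1,0,1)\,t$. The link to the daughter accounts for all of it. So the deep closure places Fernando in $\exists\mathit{son}.(\mathit{Low}\sqcap\mathit{Sighted})$ and in $\exists\mathit{daughter}.(\neg\mathit{Low}\sqcap\mathit{Sighted})$.
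\end{example}

\begin{example}
Let the TBox consist of $\tip(\top)\sqsubseteq\neg\mathit{Carrier}$, $\tip(\top)\sqsubseteq\mathit{Healthy}$ and
\[\mathit{Carrier}\sqsubseteq\exists\mathit{child}.\mathit{Carrier}\sqcap{\leq}1\,\mathit{child}^-.\top.\]
An instance of $C=\mathit{Carrier}\sqcap\neg\exists\mathit{child}^-.\top$ has infinitely many exceptional descendants. Its least profile is $(1,1)(1+t+t^2+\cdots)$, attained by a single chain of healthy carriers. Hence $C\ent\forall\mathit{child}.\cdots\forall\mathit{child}.\mathit{Healthy}$ for any number of quantifiers. A total count of violations would be infinite in every model and could not give these conclusions.
\end{example}

\section{Infinite minimal models with finite descriptions}\label{sec:min}

The order on profiles is not well-founded, since $t>t^2>t^3>\cdots$. In this section we show that minimal s-models nevertheless exist. We first replace models by typed graphs, then optimize trees, and finally attach optimal trees to the named individuals.

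Fix $\B$. Let $\Sc$ be the least set that contains the concepts of $K$, of $\B$ and of the query, is closed under subconcepts, and contains $\exists U.E$ whenever it contains $\exists R.E$ and $U\sqsubseteq^*R$ is transitive. It has polynomial size. A role is \emph{relevant} if it or its inverse occurs in $K$, $\B$ or $\Sc$. A restriction in $\Sc$ is \emph{active} if its role is simple or the restriction occurs in $K$.

The \emph{type} of an element $x$ of a model $I$ of $\T$ is $\tau_x=\{E\in\Sc\mid x\in E^I\}$. Only sets that arise in this way are called types. A type determines a weight.

\begin{definition}[Stars and tableaux]
Let $\tau,\sigma$ be types and $\rho$ a label. The triple $q=(\tau,\rho,\sigma)$ is \emph{compatible} if the following conditions hold for all $\exists R.E\in\Sc$, and the same conditions hold for $q^-=(\sigma,\rho^-,\tau)$:
\begin{description}
\item[(C1)] if $R\in\rho$ and $E\in\sigma$, then $\exists R.E\in\tau$;
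\item[(C2)] if $U\in\rho$ is transitive, $U\sqsubseteq^*R$ and $\exists U.E\in\sigma$, then $\exists R.E\in\tau$.
\end{description}
The triple $q$ \emph{witnesses} ${\geq}n\,R.E$ if $R\in\rho$ and $E\in\sigma$. We put $|q|=|\rho|$.

A \emph{star} for $\tau$ is a finite multiset of compatible triples with first component $\tau$, such that each active ${\geq}n\,R.E$ belongs to $\tau$ iff at least $n$ members witness it.

A \emph{tableau} consists of nodes $x$ with types $\tau_x$ and of a set of links $(x,\rho,y)$ closed under reversal. Distinct links from $x$ to $y$ must have disjoint labels, and the triples $(\tau_x,\rho,\tau_y)$ of the links from each node $x$ must form a star for $\tau_x$.
\end{definition}

Walks and profiles in a tableau are defined as before. In a \emph{tableau for $\B$}, the names of $\B$ are mapped to nodes so that $C$ is in the type of $a$ for each $C(a)\in\B$, and some link from $a$ to $b$ has $R$ in its label for each $R(a,b)\in\B$. These links and their reverses are called \emph{asserted}. The next lemma adapts the usual tableau construction for $\shiq$ \cite{HST}.

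\begin{lemma}\label{lem:tab}
(a) The elements and links of an s-model of $\B$ form a tableau for $\B$.
(b) For each model $I$ of $\T\cup\B$ there is a tableau for $\B$ in which the names have the same types as in $I$. Moreover, every type occurs in some tableau.
(c) Every tableau is a union of connected components of the tableau of some s-model.
\end{lemma}
\begin{proof}
(a) Compatibility follows from the semantics. The links from $x$ whose label contains $R$ correspond bijectively to the $R^G$-successors of $x$. With Definition~\ref{def:skel}, this gives the star condition.

(b) Define links in $I$ using the relations $R^I$. Start with the named elements and the asserted links. Each node will be a copy of an element of $I$, and its links will be copies of distinct links from that element. To process a node, choose finitely many further links from its original so that all active restrictions in its type have enough witnesses. Copy each chosen link with a fresh end node, add its reverse, and process the fresh nodes in turn. A restriction outside the type has too few witnesses in $I$, and hence among the copies. So the result is a tableau. Starting from a single element of a given type proves the second claim.

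(c) Add to the given tableau disjoint tableaux in which all types occur, and let $G$ be given by the links of this union. Consider a node $x$ and an inactive $\exists R.E\in\tau_x$. In some model of $\T$, an element of type $\tau_x$ has an $R$-successor of a type $\sigma\ni E$. Join $x$ to a node of type $\sigma$ by an \emph{extra} link with label $\{R'\mid R\sqsubseteq^*R'\}$, and add its reverse. Extra links have compatible triples and involve only non-simple roles.

Let $R^0$ be the set of pairs joined by a link or an extra link whose label contains $R$. Put $A^I=\{x\mid A\in\tau_x\}$ for concept names $A$, and
\[R^I=R^0\cup\bigcup\{(U^0)^+\mid U\sqsubseteq^*R,\ U\text{ transitive}\}.\]
The role axioms hold, and $R^I=R^G$ for simple $R$.

We show by induction on $E\in\Sc$ that $x\in E^I$ iff $E\in\tau_x$. The Boolean cases are immediate, and the star condition settles restrictions on simple roles. Let $R$ be non-simple. If $\exists R.E\in\tau_x$, then the star of $x$ or an extra link provides a witness. Conversely, let $(x,y)\in R^I$ and $E\in\tau_y$. If $(x,y)\in R^0$, then (C1) applies. Otherwise there is a $U^0$-path $x=x_0,\dots,x_j=y$ with $j\geq2$, for some transitive $U\sqsubseteq^*R$. By (C1), $\exists U.E\in\tau_{x_{j-1}}$. By (C2), this concept propagates back to $x_1$, and then $\exists R.E\in\tau_x$.

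Since types come from models of $\T$, it follows that $I$ satisfies $\T$. By the star condition, $G$ is a skeleton. Its links are those of the union, because parallel links have disjoint labels. \qed
\end{proof}

We now optimize trees. For a node $x$ of a tableau and a set $\Lambda$ of links from $x$, let $p(x,\Lambda)$ be the part of $p(x)$ contributed by the walks that do not begin with a link in $\Lambda$. For a link $\ell$ ending in $y$, put $p(\ell)=p(y,\{\ell^-\})$. Then
\begin{equation}\label{eq:rec}
p(x,\Lambda)=w(x)+t\sum_{\ell=(x,\rho,y)\notin\Lambda}|\rho|\,p(\ell).
\end{equation}

A \emph{state} is a compatible triple whose label consists of relevant roles. A multiset is \emph{small} if its size is at most the sum $b$ of the numbers $n$ over the restrictions ${\geq}n\,R.E\in\Sc$. By keeping only the witnesses that are needed, we obtain:
\begin{quote}
$(*)$ If $\mu+\nu$ is a star, then $\mu'+\nu$ is a star for some small multiset of states $\mu'\subseteq\mu$.
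\end{quote}

Let $Q$ be the largest set of states such that, for each $q=(\tau,\rho,\sigma)\in Q$, some small multiset over $Q$ forms a star for $\sigma$ together with $q^-$. By $(*)$, $Q$ contains every state that is the triple of a link in some tableau. Put $N=|Q|$.

For a type $\sigma$ and a finite multiset $\nu$ of states, a \emph{completion} of $(\sigma,\nu)$ is a small multiset $\mu$ over $Q$ such that $\mu+\nu$ is a star for $\sigma$. Consider the equations
\begin{equation}\label{eq:bell}
\begin{aligned}
W(\sigma,\nu)&=w(\sigma)+t\cdot\min_{\mu\text{ a completion of }(\sigma,\nu)}\ \sum_{q\in\mu}|q|\,V(q),\\
V(q)&=W(\sigma,\{q^-\})\qquad\text{for }q=(\tau,\rho,\sigma)\in Q,
\end{aligned}
\end{equation}
where $W(\sigma,\nu)$ is undefined if there is no completion. The values of $V$ modulo $t^d$ determine the right-hand sides modulo $t^{d+1}$. So there is exactly one solution, and $d$ iterations from $V=0$ give it modulo $t^d$.

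\begin{lemma}\label{lem:opt}
(a) Let $x$ be a node of a tableau, and let $\Lambda$ be a set of links from $x$ whose triples form a multiset $\nu$ of states. Then $W(\tau_x,\nu)$ is defined and $p(x,\Lambda)\geq W(\tau_x,\nu)$.

(b) If $W(\sigma,\nu)$ is defined, it is the profile of the root of a tree with root type $\sigma$. This tree satisfies the tableau conditions, except that the triples at the root form a star together with $\nu$.

(c) There is an integer polynomial $\delta(t)$ of degree at most $N$, with $\delta(0)=1$, such that $\delta\cdot W(\sigma,\nu)$ is a polynomial of degree at most $N$ whenever $W(\sigma,\nu)$ is defined.
\end{lemma}
\begin{proof}
(a) By $(*)$, some of the links from $x$ outside $\Lambda$ have triples that form a completion of $(\tau_x,\nu)$. We prove the inequality modulo $t^d$ by induction on $d$, for all $x$ and $\Lambda$ at once. The case $d=0$ is trivial. For the step, drop from (\ref{eq:rec}) the links outside this completion. Each remaining link $\ell$, with triple $q$, has $p(\ell)\geq V(q)$ modulo $t^d$ by the induction hypothesis. By (\ref{eq:bell}), $p(x,\Lambda)\geq W(\tau_x,\nu)$ modulo $t^{d+1}$.

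(b) For each $q\in Q$, fix a completion $\mu_q$ that attains the minimum for $V(q)$. Give the root one child for each member of a minimizing completion of $(\sigma,\nu)$. Give each node entered by a link with triple $q$ one child for each member of $\mu_q$. The star conditions hold by construction.

Let $Z$ be the $Q\times Q$ matrix whose entry at $(q,q')$ is $|q'|$ times the multiplicity of $q'$ in $\mu_q$. Let $\mathbf w$ list the weights of the last components of the states. In the tree, $p(\ell)$ for a downward link $\ell$ with triple $q$ is the $q$-entry of $\sum_d t^dZ^d\mathbf w$. By (\ref{eq:bell}), $V=\mathbf w+tZV$, so this entry is $V(q)$. Hence the root has profile $W(\sigma,\nu)$.

(c) Take $\delta=\det(1-tZ)$. By Cramer's rule, each $\delta\cdot V(q)$ is a polynomial of degree less than $N$. Now apply the first equation of (\ref{eq:bell}). \qed
\end{proof}

A \emph{core} is defined like a tableau for $\B$, with two changes. All nodes are named and all links are asserted. Also, the triples of the links need only be compatible, and need not form stars. The named nodes and asserted links of any tableau for $\B$ form a core.

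For a node $x$ of a core $H$, let $\Lambda_x$ be its set of links in $H$ and $\nu_x$ the multiset of their triples, which are states. Let $g_x(t)$ be the sum of $\mathit{mult}(\pi)\,t^{\mathit{length}(\pi)}$ over all names $a$ in $\B$ and all walks $\pi$ in $H$ from $a$ to $x$. Note that $g_x\neq0$. The core is \emph{viable} if all $W(\tau_x,\nu_x)$ are defined, and its \emph{value} is then
\[F(H)=\sum_{x\in H}g_x\cdot W(\tau_x,\nu_x).\]

\begin{theorem}[Existence of minimal models]\label{thm:exist}
If $\T\cup\B$ is satisfiable, then $\B$ has a minimal s-model. The cores of the minimal s-models are exactly the viable cores of least value, and this value is the least profile.
\end{theorem}
\begin{proof}
Consider a tableau for $\B$ with core $H$. A walk from a named node splits uniquely into a walk in $H$, ending at some $x$, and a walk from $x$ that does not begin in $\Lambda_x$. Conversely, each such concatenation is a walk, since the asserted links are closed under reversal. So the tableau has profile
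\begin{equation}\label{eq:split}
\sum_{x\in H}g_x\cdot p(x,\Lambda_x).
\end{equation}
By Lemma~\ref{lem:opt}(a), $H$ is viable and (\ref{eq:split}) is at least $F(H)$. By Lemma~\ref{lem:tab}(a), this applies to every s-model of $\B$.

Given a viable core $H$, attach to each $x$ the tree that Lemma~\ref{lem:opt}(b) provides for $(\tau_x,\nu_x)$. The result is a tableau for $\B$. A walk that enters one of the trees can only descend, so (\ref{eq:split}) equals $F(H)$. Lemma~\ref{lem:tab}(c) gives an s-model with this core and this profile. Finally, there are finitely many cores up to isomorphism, and one of them is viable by Lemma~\ref{lem:tab}(b). \qed
\end{proof}

We write $v(C)$ for the least profile of an instance of $C$ in an s-model, with $v(C)=\infty$ if $C$ is unsatisfiable with respect to $\T$. Cores for $\{C(a)\}$ have no links. Hence, if $v(C)\neq\infty$, it is attained at an element whose component in the skeleton is a tree.

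\section{The deep closure over the TBox and the ABox}

\begin{theorem}[Complexity of the deep closure]\label{thm:exp}
Given a $\shiq$ knowledge base as in Section~\ref{sec:prel}, deciding $C\ent D$ and deciding $\mathit{ABox}\ent D(a)$ are \textsc{ExpTime}-complete problems.
\end{theorem}
\begin{proof}
Without defaults all profiles are $0$. By Lemma~\ref{lem:tab}, both problems are then classical entailment, which is \textsc{ExpTime}-complete in $\shiq$ with numbers in binary \cite{Tobies}. This gives hardness.

By Theorem~\ref{thm:exist}, $\B\ent D(a)$ iff $D$ belongs to the type of $a$ in every viable core of least value. We first bound the number of coefficients needed to compare values. A core $H$ has at most $L=2|\B|$ links. Let $Z_H$ be the matrix, indexed by these links, whose entry at $(\ell,\ell')$ is the size of the label of $\ell'$ if $\ell'$ may follow $\ell$ in a walk, and $0$ otherwise. Each $g_x$ is a constant plus $t$ times an integer combination of entries of $(1-tZ_H)^{-1}$. So $\delta_H=\det(1-tZ_H)$ and all $\delta_Hg_x$ are polynomials of degree at most $L$, and $\delta_H(0)=1$. By Lemma~\ref{lem:opt}(c), for viable cores $H,H'$ the series
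\[\delta\,\delta_H\,\delta_{H'}\cdot\bigl(F(H)-F(H')\bigr)\]
is a polynomial of degree at most $N+2L$. Put $d=N+2L+1$. If $F(H)$ and $F(H')$ agree modulo $t^d$, this polynomial is zero, and so $F(H)=F(H')$. It therefore suffices to compute all values modulo $t^d$.

By (G1), we can compute $\T$ and the ranks of the defaults in exponential time. The types are found by exponentially many satisfiability tests of polynomial size. The numbers of states and of cores, as well as $b$ and $d$, are at most exponential.

There may be doubly exponentially many small multisets, so we do not enumerate them. Let the \emph{count vector} of a multiset give, for each active ${\geq}n\,R.E$, the number of its witnesses capped at $n$. There are exponentially many count vectors. Whether a multiset of states with first component $\sigma$ forms a star together with $\nu$ depends only on its count vector. Adding a state changes the vector in a way that depends only on the vector and the state. So, for $j=0,\dots,b$ in turn, we can compute which vectors are reached by multisets of size $j$ over a given set of states. This decides whether a completion exists, and we obtain $Q$ by repeatedly deleting the states that have none.

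Now store with each pair of a size and a vector the least truncated sum $\sum|q|V(q)$ that reaches it. Since addition is monotone, the same procedure computes the minima in (\ref{eq:bell}). We iterate (\ref{eq:bell}) $d$ times modulo $t^d$. If there are $r$ relevant roles, the entries of the coefficient of $t^j$ are at most $(br)^j$ times the largest entry of a weight, so they have exponentially many bits. Finally, each $g_x$ is obtained modulo $t^d$ from the powers of $Z_H$. The whole computation takes exponential time. \qed
\end{proof}

A consequence relation is \emph{rational} \cite{KLM,LM} if it satisfies Reflexivity, Left Logical Equivalence, Right Weakening, And, Or, Cautious Monotonicity and Rational Monotonicity. Here, classical consequence is taken with respect to $\T$.

\begin{theorem}\label{thm:rat}
(a) The relation $\ent$ on $\shiq$ concepts is rational, and $C\ent\bot$ iff $\rf(C)=\infty$.
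(b) If $\tip(C)\sqsubseteq D$ is in the rational or in the lexicographic closure of the TBox, then $C\ent D$.
(c) If $D(a)$ is in the rational closure of the ABox, then $\mathit{ABox}\ent D(a)$.
\end{theorem}
\begin{proof}
(a) Profiles totally preorder the pairs consisting of an s-model and one of its elements. This preorder depends only on $K$. We have $C\ent D$ iff all least instances of $C$ belong to $D$, and by Theorem~\ref{thm:exist} each satisfiable concept has least instances.

Reflexivity, Left Logical Equivalence, Right Weakening and And follow at once. Or holds because a least instance of $C\sqcup C'$ is a least instance of $C$ or of $C'$. If some least instance of $C$ belongs to $E$, then every least instance of $C\sqcap E$ is a least instance of $C$. This gives Rational Monotonicity and Cautious Monotonicity, the case of an unsatisfiable $C$ being trivial. The last claim follows from Theorem~\ref{thm:exist} and Proposition~\ref{prop:rc}(a).

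(b) By Lemma~\ref{lem:tab}, every type occurs in an s-model. The constant coefficient of $p(x)$ is $w(x)$. So a least instance $x$ of $C$ has least weight among the instances of $C$ in all models of $\T$. This settles the lexicographic closure. By Proposition~\ref{prop:rc}(a) we also have $k(x)=\rf(C)$. If $\rf(C)<\rf(C\sqcap\neg D)$, the same proposition shows that $x$ belongs to $D$.

(c) The first entry of the constant coefficient of $p_{\mathit{ABox}}(\M)$ is $\sum_ak(a^I)$. By Lemma~\ref{lem:tab}, a minimal s-model minimizes this sum over all models of $\T\cup\mathit{ABox}$. So its rank vector is componentwise minimal, and Proposition~\ref{prop:rc}(b) applies. \qed
\end{proof}

\section{Typicality of implicit individuals}

An implicit individual may have to be exceptional because of what its predecessor requires of it, or because of the kind of predecessor it has. We show that nothing else can make it exceptional.

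Let $\Sc$ be generated by $K$ and $\B$ alone. For a role $R$, let $\Fill(R)$ contain $E$ for each ${\geq}n\,R.E\in\Sc$ and, if $R$ is transitive, each $\exists R.E\in\Sc$ as well. Consider links $(x,\rho,y)$ and $(x',\rho,y')$ with the same label, possibly in different s-models. They are \emph{interchangeable} if, for all $R\in\rho$, the elements $y,y'$ agree on $\Fill(R)$ and the elements $x,x'$ agree on $\Fill(R^-)$.

A link is \emph{implicit} if it is not asserted and is the last link of a walk from a named element. Every covered unnamed element is the end of an implicit link.

\begin{theorem}[No avoidable exceptions]\label{thm:exch}
Let $\ell=(x,\rho,y)$ be an implicit link of a minimal s-model of $\B$. Let $\ell'=(x',\rho,y')$ be a link of any s-model that is interchangeable with $\ell$. Then $p(\ell)\leq p(\ell')$, and in particular $w(y)\leq w(y')$.
\end{theorem}
\begin{proof}
Keep the core of the minimal s-model. At each core node $z$, attach the tree of all walks from $z$ that do not begin in $\Lambda_z$, giving each walk the type of its end. This is a tableau for $\B$, and by (\ref{eq:split}) it has the least profile. Since $\ell$ is implicit, a downward copy of $\ell$ occurs in the tree at some $z$. Replace the subtree below this copy by the tree of all walks from $y'$ that do not begin with the reverse of $\ell'$.

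The connecting link now has the triple $q=(\tau_x,\rho,\tau_{y'})$. Since $y$ and $y'$ agree on $\Fill(R)$ for all $R\in\rho$, the triple $q$ satisfies (C1) and (C2) and witnesses the same restrictions as $(\tau_x,\rho,\tau_y)$. Since $x$ and $x'$ agree on $\Fill(R^-)$, the triple $q^-$ satisfies (C1) and (C2) and witnesses the same restrictions as $(\tau_{y'},\rho^-,\tau_{x'})$. So we still have a tableau for $\B$, and by Lemma~\ref{lem:tab}(c) an s-model of $\B$.

By (\ref{eq:split}), the profile has changed by $c\,t^jg_z\cdot(p(\ell')-p(\ell))$, where $c\geq1$ and $j$ are the multiplicity and the length of the walk from $z$ to the new subtree. Minimality gives $p(\ell)\leq p(\ell')$. The constant coefficients of these two series are $w(y)$ and $w(y')$. \qed
\end{proof}

The \emph{description} of a link $(x,\{R\},y)$ is the concept $E\sqcap\exists R^-.E'$. Here $E$ is the conjunction of the members of $\Fill(R)$ true at $y$ and of the negations of the other members, and $E'$ is obtained in the same way from $\Fill(R^-)$ and $x$.

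\begin{corollary}\label{cor:typ}
Suppose that neither $R$ nor $R^-$ occurs in a role inclusion. Let $(x,\{R\},y)$ be an implicit link of a minimal s-model of $\B$, with description $C$. If $\tip(C)\sqsubseteq D$ is in the rational or in the lexicographic closure, then $y$ belongs to $D$.
\end{corollary}
\begin{proof}
The element $y$ is an instance of $C=E\sqcap\exists R^-.E'$. Let $y'$ be an instance of $C$ of least weight over all models of $\T$, and let $x'$ be an $R$-predecessor of $y'$ in $E'$. Apply Lemma~\ref{lem:tab}, with the same set $\Sc$, to a single role assertion joining $x'$ to $y'$. It gives an s-model containing a link with triple $(\tau_{x'},\{R\},\tau_{y'})$. This link is interchangeable with the given one, so $w(y)\leq w(y')$. Thus $y$ is an instance of $C$ of least weight, and it belongs to $D$ as in the proof of Theorem~\ref{thm:rat}(b). \qed
\end{proof}

The role in Corollary~\ref{cor:typ} may be transitive, and it may occur, with its inverse, in any concept of $K$. For a role that $K$ does not mention, the conclusions of the deep closure itself can be moved under quantifiers, and the rule can be iterated.

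\begin{theorem}[Lifting]\label{thm:lift}
Let $R$ be a role name that occurs neither in $K$ nor in the concept $A$. Let $C$ and $D$ contain no restriction on $R^-$. If $C\ent D$, then
\[A\sqcap{\geq}n\,R.C\ \ent\ \forall R.(\neg C\sqcup D).\]
\end{theorem}
\begin{proof}
We may assume that $A$ and $C$ are satisfiable. Take an s-model attaining $v(A)$, with $R$ empty, and $n$ copies of an s-model attaining $v(C)$, each at the root of a tree component. Form their disjoint union, and add an $R$-edge from the first root to each of the others. By the hypotheses on $R$, this is an s-model, the weights are unchanged, and the roots still belong to $A$ and $C$ respectively. Hence
\[v(A\sqcap{\geq}n\,R.C)\leq v(A)+n\,t\,v(C).\]

Now let $x$ be any instance of $A\sqcap{\geq}n\,R.C$ in an s-model, and let $\Lambda$ be its set of links with label $\{R\}$. Then $p(x)=p(x,\Lambda)+t\sum_{\ell\in\Lambda}p(\ell)$. Deleting all $R$-edges leaves an s-model in which $x$ belongs to $A$, so $p(x,\Lambda)\geq v(A)$.

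Let $\Sc$ be generated by $K$, $A$, $C$ and $D$, and count $R$ as relevant. A triple with label $\{R^-\}$ witnesses no restriction in $\Sc$. So, if $\ell\in\Lambda$ ends in $y$, Lemma~\ref{lem:opt}(a) gives $p(\ell)\geq W(\tau_y,\emptyset)$. By Lemmas~\ref{lem:opt}(b) and~\ref{lem:tab}(c), the right-hand side is the profile of an element of type $\tau_y$. Thus $p(\ell)\geq v(C)$ if $y$ belongs to $C$, and $p(\ell)\geq v(C\sqcap\neg D)>v(C)$ if $y$ belongs to $C\sqcap\neg D$. At least $n$ links in $\Lambda$ end in $C$. If one of them ends outside $D$, then $p(x)>v(A)+n\,t\,v(C)$, and $x$ is not a least instance. \qed
\end{proof}

The next proposition shows that such a rule requires giving up well-founded ranks, and that it cannot be extended as it stands to transitive roles. Neither fact depends on our semantics.

\begin{proposition}\label{prop:limits}
Let the TBox consist of $\tip(\top)\sqsubseteq\neg P$ and possibly a declaration that $R$ is transitive. Put $P_0=P$ and $P_{i+1}=\exists R.P_i$. Let $\ent'$ be a rational consequence relation containing the rational closure. Suppose that $C\ent'D$ implies $\exists R.C\ent'\forall R.(\neg C\sqcup D)$ for all inverse-free $C,D$. Then no well-founded ranked model in which all $P_i$ are nonempty induces $\ent'$. If $R$ is transitive, then $\exists R.P\ent'\bot$.
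\end{proposition}
\begin{proof}
We have $\rf(P_0\sqcup P_1)=0<\rf(P_0)$, so $P_0\sqcup P_1\ent'\neg P_0$. Up to logical equivalence, the rule turns $P_i\sqcup P_{i+1}\ent'\neg P_i$ into $P_{i+1}\sqcup P_{i+2}\ent'\neg P_{i+1}$. In a model as in the statement, this gives $k_\M(P_{i+1})<k_\M(P_i)$ for all $i$, which is impossible. If $R$ is transitive, then $P_1\sqcup P_2$ is equivalent to $P_1$. Hence $P_1\ent'\neg P_1$, and so $P_1\ent'\bot$. \qed
\end{proof}

\section{Extending the semantics to more expressive logics}

Definitions~\ref{def:weight}--\ref{def:deep} make sense without change in the presence of nominals. In \cite{GGOP}, the combination of nominals, inverse roles and number restrictions destroys canonical models. Here it destroys decidability, because minimization can force a grid.

\begin{theorem}\label{thm:und}
The deep closure is undecidable for $\mathcal{ALCOIQ}$, both for inclusions and for assertions. This holds for knowledge bases with a single nominal $\{o\}$ and the single default $\tip(\top)\sqsubseteq\{o\}$.
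\end{theorem}
\begin{proof}
Let the \emph{grid} have cells $c(i,j)$ for $i,j\in\mathbb N$, with $o=c(0,0)$. The role $h$ increases $i$, and $u$ increases $j$. The concept $X$ holds where $j=0$, and $Y$ holds where $i=0$. A third role $s$ runs parallel to $u$ on $Y$. A fourth role $f$ attaches trees of non-cells so that every element has five links. The grid satisfies the following strict axioms, where $r$ ranges over $h,u,s$:
\[
\begin{array}{lll}
X\sqcup Y\sqsubseteq\Cell,&X\sqcap Y\equiv\{o\},&\top\sqsubseteq{\leq}1\,r.\top\sqcap{\leq}1\,r^-.\top,\\
\exists h.\top\equiv\Cell,&\exists u.\top\equiv\Cell,&\exists s.\top\equiv Y,\\
\exists h^-.\top\equiv\Cell\sqcap\neg Y,\ \ &\exists u^-.\top\equiv\Cell\sqcap\neg X,\ \ &\exists s^-.\top\equiv Y\sqcap\neg X,\\
X\equiv\exists h.X,&Y\equiv\exists u.Y,&\exists f^-.\top\equiv\neg\Cell,\\
\top\sqsubseteq{\leq}1\,f^-.\top,&\neg\Cell\sqsubseteq{=}4\,f.\top,&X\sqsubseteq{=}2\,f.\top,\\
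Y\sqcap\neg X\sqsubseteq\neg\exists f.\top,&\multicolumn{2}{l}{\Cell\sqcap\neg X\sqcap\neg Y\sqsubseteq{=}1\,f.\top.}
\end{array}
\]
Giving $o$ rank $0$ and all other elements rank $1$ satisfies the default, which therefore has rank $0$. So $o$ has weight $(0,0)$ and every other element has weight $(1,1)$.

We first consider models in which all other roles are empty. Each element then has exactly five links, so there are $5\cdot4^{n-1}$ walks of length $n\geq1$ from $o$. If $a_n$ of them end in $o$, the coefficient of $t^n$ in $p(o)$ is $(5\cdot4^{n-1}-a_n)(1,1)$. Minimizing $p(o)$ thus means maximizing $(a_1,a_2,\dots)$ lexicographically. A walk that leaves the cells can continue only forwards along $f$, so walks from $o$ to $o$ visit only cells.

Call a model \emph{$d$-standard} if it has distinct cells $c(i,j)$ for $i+j\leq d$, with $c(0,0)=o$, that have the memberships in $X,Y$ and all the edges between them that they have in the grid. Every model is $0$-standard. In a $d$-standard model, these edges already include all the incoming edges that the axioms allow to the cells of this triangle. They also include all outgoing $h$-, $u$- and $s$-edges of the cells with $i+j<d$. So the only further edges between the triangle and cells start at $i+j=d$, and they lead to new cells at distance $d+1$ from $o$.

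Let $\gamma_d(j)$ be the number of shortest walks from $o$ to $c(d-j,j)$. In the grid,
\[\gamma_d(0)=1,\qquad\gamma_{d+1}(j)=\gamma_d(j)+\gamma_d(j-1),\qquad\gamma_{d+1}(d+1)=2\gamma_d(d),\]
for $1\leq j\leq d$. Hence $\gamma_d(j)=\sum_{i\leq j}\binom di$, in the grid and in every $d$-standard model. These numbers are positive and strictly increasing in $j$. This is the purpose of the role $s$.

In a $d$-standard model, two edges leaving the triangle can end in the same cell in only two ways.
\begin{itemize}
\item The $h$-successor of $c(d-j,j)$, with $1\leq j\leq d$, may be the $u$-successor of $c(d-j',j')$, with $0\leq j'\leq d-1$. By functionality and inverse functionality, the set $J$ of these pairs $(j,j')$ is a partial matching.
\item The $u$-successor and the $s$-successor of $c(0,d)$ may coincide. Put $\epsilon=1$ if they do, and $\epsilon=0$ otherwise.
\end{itemize}
A walk from $o$ to $o$ of length at most $2d+2$ leaves the triangle only if its length is exactly $2d+2$. It then consists of two shortest walks to a new cell with different last links, the second one reversed. So $a_1,\dots,a_{2d+1}$ are the same in all $d$-standard models, and $a_{2d+2}$ is a constant plus
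\[2\sum_{(j,j')\in J}\gamma_d(j)\,\gamma_d(j')+2\epsilon\,\gamma_d(d)^2.\]
By positivity, the maximum requires $\epsilon=1$ and a perfect matching. By the strict rearrangement inequality, it is attained only for $J=\{(j,j-1)\mid1\leq j\leq d\}$. These conditions say exactly that the model is $(d+1)$-standard.

Therefore a model that is $d$-standard for all $d$ has the same $p(o)$ as the grid, and every other model has a larger one. Deleting additional roles from an s-model only removes walks. So the grid minimizes $p(o)$ among all s-models, and every minimizing s-model contains the grid at $o$.

Finally, consider a finite set of tiles with horizontal and vertical compatibility relations $\mathit{Hor}$ and $\mathit{Ver}$. It is undecidable whether they tile $\mathbb N^2$ \cite{Berger}. Add pairwise disjoint concept names $A_\theta$ for the tiles $\theta$, and the axiom
\[\Ok\sqsubseteq\bigsqcup_\theta\Bigl(A_\theta\sqcap\forall h.\bigl(\Ok\sqcap\!\!\bigsqcup_{(\theta,\theta')\in\mathit{Hor}}\!\!A_{\theta'}\bigr)\sqcap\forall u.\bigl(\Ok\sqcap\!\!\bigsqcup_{(\theta,\theta')\in\mathit{Ver}}\!\!A_{\theta'}\bigr)\Bigr).\]
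The new axioms hold when the new names are empty, and they do not affect weights. So the least profile is unchanged. A tiling gives a minimal s-model in which all cells of the grid belong to $\Ok$. Conversely, if $o$ belongs to $\Ok$ in a minimal s-model, the grid at $o$ carries a tiling. Hence $\{o\}\ent\neg\Ok$ iff there is no tiling. The same holds for the assertion $\neg\Ok(o)$ over the ABox $\{\Cell(o)\}$. \qed
\end{proof}

\section{Related Works}

The closest work is that of Pensel and Turhan \cite{PT}. Their typicality models for $\mathcal{EL}_\bot$ contain representatives of concepts with different amounts of defeasible information, and role edges are upgraded to more typical representatives. C\^amara and Turhan \cite{CT,Camara} extend this method to $\mathcal{ELI}_\bot$. The aim of making role successors as typical as possible is theirs. Their constructions start from the canonical models of Horn logics, which are not available with disjunction. We do not claim that the deep closure agrees with their semantics on these fragments. Defaults for unnamed individuals in $\mathit{DL\text{-}Lite}_{\mathcal R}$ are studied in \cite{BES}.

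Rational closure for $\mathcal{ALC}$ is developed in \cite{CS10,Britz}, and for $\shiq$ in \cite{GGOP}, whose characterization of minimal models underlies our function $k$. Counting violated defaults by rank is due to Lehmann \cite{Lehmann}, and was adapted to DLs in \cite{CS12,CHM}. It corresponds to the constant coefficient of a profile. Bonatti \cite{Bonatti} shows that rational closure does not extend as it stands to DLs whose models are not closed under disjoint union, and proposes a stable variant. Theorem~\ref{thm:und} is a different, computational obstacle.

Circumscription \cite{BLW} and $\mathcal{ALC}+\tip_{\mathit{min}}$ \cite{Tmin} minimize exceptions over the whole domain with respect to set inclusion, and so reach implicit individuals. They are not designed to extend rational closure. In $\mathcal{DL}^{\mathrm N}$ \cite{DLN}, the knowledge engineer can require role fillers to be normal by using normality concepts. Cost-based semantics \cite{BBJ} and c-representations, compared in \cite{LCM}, add up violations over a whole interpretation. Separating violations by distance is what allows us both to preserve rational closure and to compare models with infinitely many exceptions.

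The tools of Section~\ref{sec:min} have classical sources. Stationary optimal choices for a limiting discount parameter go back to Blackwell \cite{Blackwell}, where the parameter tends to $1$, whereas our order corresponds to $t\to0$. Comparing rational series by finitely many coefficients is standard for weighted automata \cite{Sch}.

\section{Conclusions}

We have shown that in $\shiq$ defaults can be applied to implicit individuals at every depth, while keeping the rational and the lexicographic closure, the postulates of rational consequence, and the \textsc{ExpTime} bound. For the same semantics, one nominal leads to undecidability.

The deep closure has limitations. Like the lexicographic closure, it depends on how the defaults are listed. Since it counts exceptions, it prefers one exceptional successor meeting two requirements to two such successors along the same role. Along non-simple roles, it guarantees typical witnesses only for the restrictions mentioned in the knowledge base. It remains open whether transitive roles admit a syntax-independent treatment in \textsc{ExpTime}, and whether another semantics with comparable guarantees is decidable for $\mathcal{SHOIQ}$.

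\end{document}
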